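\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\isdef}{\triangleq}
\newcommand{\ii}[1]{\llbracket #1\rrbracket}

\title{A one-tape reversible Turing machine with positive additive noise cannot carry a bit far}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reversible Turing machines in which positive additive noise acts on the internal state and the scanned symbols, while all other cells stay intact. Such a machine has an unlimited supply of clean cells in which to leave its errors. We show that, with one tape, it still cannot carry a single bit over a long distance. However long it runs, the probability that the head arrives $L$ cells away with the correct value of a random bit is at most $1/2+C\ee^{-cL}$. We also show that it needs exponential time to compute the inner product of two $m$-bit words that are encoded separately and placed $\Omega(m)$ cells apart. Under weak noise, the irreversible one-tape machine of \c{C}apuni and G\'acs does this in $m^{2+o(1)}$ steps. Their construction can be made reversible with a second tape, but on any fixed number of cyclic tapes of length $n$, a noisy reversible machine forgets the initial contents in $O(n^5)$ steps. This answers, for Turing machines, a question of Taati on reversible serial computers.
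\end{abstract}

\section{Introduction}
\subsection{Background}

Erasing information produces heat~\cite{Lan61}, but a computer need not erase anything. Lecerf and Bennett showed that every Turing machine can be simulated by a reversible one~\cite{Lec63,Ben73}, and a single tape is enough for this purpose~\cite{MorShiGon89}. A computer also need not be built from perfect parts. \c{C}apuni and G\'acs constructed a universal one-tape Turing machine that works correctly even though each of its steps goes wrong with a small constant probability~\cite{CapGac21}. We ask whether a machine can have both properties.

For parallel computers, the two properties are known to conflict. Aharonov, Ben-Or, Impagliazzo and Nisan proved that a reversible circuit with noisy wires is useless unless its size is exponential in its depth~\cite{AhaBenImpNis96}. Completing a result of Marcovici, Sablik and Taati~\cite{MarSabTaa19}, Taati proved that a reversible cellular automaton with positive additive noise loses the contents of a region of diameter $n$ in $O(\log n)$ steps~\cite{Taa21}. Marcovici and Taati have since extended this to all positive-rate probabilistic cellular automata and finite-range particle systems with a stationary Bernoulli measure~\cite{MarTaa26}. In all these models, idle memory decays as fast as active memory, so there is soon no clean place left to put the entropy.

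Taati pointed out that a serial computer is different, since only the part being operated on is exposed to noise, and asked whether a reversible serial computer can carry out a long computation reliably~\cite[Section~4]{Taa21}. There is reason to expect a positive answer. The blank part of an infinite tape stays clean until it is needed, and it was already remarked in~\cite{AhaBenImpNis96} that the limitation on circuits disappears when only the gates are noisy. Indeed, we will see that a second tape makes it easy to turn the machine of \c{C}apuni and G\'acs into a reversible one. However, two heads that move arbitrarily far apart presuppose a faultless connection of unbounded length, which is why \c{C}apuni and G\'acs insist on one tape~\cite[Remark~1.1]{CapGac21}. With one tape, the head has to fetch clean symbols itself and is exposed to noise while doing so.

Our main result is that, with one tape, the answer is negative. A reversible machine with positive additive noise forgets exponentially fast \emph{in space}. Whatever is written on one half of the tape, the head delivers almost none of it to a place $L$ cells away. We put no restriction on the encoding, on the initial contents of the rest of the tape, or on the space and time used. For a head that moves in one direction only, this is the familiar forgetfulness of finite automata with positive transition probabilities~\cite{Rab63}. The difficulty is that a Turing machine may go back any number of times to check and repair its work, and the irreversible machine of~\cite{CapGac21} succeeds by doing just that. We deduce that the theorem of \c{C}apuni and G\'acs fails for reversible one-tape machines, with an exponential gap in running time.

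We describe the model in Section~\ref{sec:setting} and state the results in Section~\ref{sec:statement}. Section~\ref{sec:entropy} contains the proof of the main theorem. Section~\ref{sec:computation} treats computation with one tape, with two tapes and in finite space. Some questions are collected in Section~\ref{sec:discussion}.

\subsection{Setting}\label{sec:setting}

\paragraph*{General notation}
We write $\ii{a,b}$ for $\{a,a+1,\ldots,b\}$ and $|\mu|$ for the total mass of a measure $\mu$. Logarithms are natural, and \emph{divergence} means Kullback--Leibler divergence. The standard facts we use about entropy can be found in~\cite{CovTho06}.

\paragraph*{Turing machines and reversibility}
A one-tape \emph{machine} has a finite set of states $Q$, a finite alphabet $\Sigma$ with $|\Sigma|\geq2$, a rule $F:Q\times\Sigma\to Q\times\Sigma$, and a direction $v(q)\in\{-1,+1\}$ for each state $q$. A \emph{configuration} consists of a symbol for each cell of $\ZZ$, a head position and a state. In one step, $F$ is applied to the state and the scanned symbol, and the head then moves in the direction of the new state. A machine whose moves also depend on the scanned symbol can be brought into this form by storing the move in the state.

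The machine is \emph{reversible} if $F$ is a bijection. In the usual definition by quintuples, instructions that enter the same state must move in the same direction and write different symbols. Every such table extends to a bijection $F$.

A machine with $d$ tapes is defined in the same way. Each tape has its own alphabet and head, $F$ acts on the state together with the $d$ scanned symbols, and $v(q)\in\{-1,+1\}^d$.

\paragraph*{Noise}
We use the additive noise of~\cite{Taa21}, applied only at the head. The domain of $F$ is identified with an Abelian group. In each step, after $F$ and before the move, a random group element is added to the result. These elements are independent and identically distributed. The \emph{error probability} is the probability that the element is non-zero, and the noise is \emph{positive} if every element has positive probability. Since the state determines the move, the noise can also send the head the wrong way.

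For a reversible machine with positive additive noise, the state and the scanned symbols are thus updated by a strictly positive doubly stochastic matrix $K$. Our negative results use nothing else about $K$. Let $U$ be the stochastic matrix with all entries equal. We can write
\begin{equation}\label{eq:decomp}
	K=\kappa U+(1-\kappa)K'
\end{equation}
with $\kappa>0$ and $K'$ doubly stochastic. We think of each step as being, with probability $\kappa$ and independently of the past, a \emph{refresh}, in which the new state and symbols are drawn uniformly. With one tape, a refresh is a \emph{right} or \emph{left} refresh according to the direction of the new state.

\paragraph*{Observing a run from a distance}
The \emph{right half} of a one-tape configuration consists of the symbols on the cells $i\geq0$, together with the head position and the state if the head is on such a cell. Let $n\geq L\geq1$. We observe a run in two ways.
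\begin{itemize}
\item The \emph{delivery} $Y_{L,n}$ consists of the state and the symbols on $\ii{L,n-1}$ at the first time the head is on cell $n$. It is undefined if the head never gets there.
\item The \emph{record} $R_L$ is the list of all steps made on the cells $i\geq L$. Each entry gives the cell, and the state and symbol before and after the step, but not the time. We write $R_L^t$ for the part of the record produced in the first $t$ steps of the run.
\end{itemize}

\subsection{Statement of the theorems}\label{sec:statement}

\begin{theorem}[One tape]\label{thm:main}
Consider a reversible one-tape machine with positive additive noise. There are constants $C,c>0$, depending only on $|Q|$, $|\Sigma|$ and $\kappa$, such that the following hold for every $L\geq1$.
\begin{enumerate}
\item[(a)] Let $\xi$ and $\xi'$ be configurations with the same right half and with their heads on negative cells. For every $n\geq L$ and every partition of the possible deliveries into two sets $A$ and $A'$,
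\[
	\PP_\xi(Y_{L,n}\in A)+\PP_{\xi'}(Y_{L,n}\in A')\leq 1+C\ee^{-cL}\;.
\]
\item[(b)] For every right half $\omega$ and every $t\geq1$, there is a random list $R^*$ of length at most $t$ with the following property. The run from any configuration with right half $\omega$ can be coupled with $R^*$ so that $R^t_L$ is a prefix of $R^*$ with probability at least $1-Ct\ee^{-cL}$.
\end{enumerate}
\end{theorem}

Suppose that a fair coin decides whether we start from $\xi$ or from $\xi'$. By~(a), the probability that the head reaches cell $n$ and the coin is guessed correctly from the delivery is at most $1/2+C\ee^{-cL}$. No time limit is involved. The left half may still influence \emph{whether} and \emph{when} the head comes. Part~(b) says that, for an exponentially long time, this is all it can do, even if every step beyond cell $L$ is watched.

\begin{corollary}[Inner product]\label{cor:ip}
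Consider a reversible one-tape machine with positive additive noise. For $x,y\in\{0,1\}^m$, let $\xi_{xy}$ be a configuration in which the cells $i<-L$ depend only on $x$, the cells $i\geq L$ depend only on $y$, and the other cells, the head position and the state are fixed. Suppose that an answer bit is read at time $t\geq1$, either from the negative cells or from the non-negative cells. For independent uniform $x$ and $y$, the answer equals $\sum_ix_iy_i\bmod 2$ with probability at most
\[
	\tfrac12+C\big(t\ee^{-cL}+t^2\,2^{-m/6}\big)\;,
\]
where $C,c>0$ depend only on $|Q|$, $|\Sigma|$ and $\kappa$.
\end{corollary}

Two simpler results complete the picture. The first is a direct combination of Bennett's history tape with the theorem of \c{C}apuni and G\'acs.

\begin{proposition}[Two tapes]\label{prop:two}
For every one-tape Turing machine $G$ there is a reversible two-tape machine with the following property, under any additive noise with sufficiently small error probability $\varepsilon$. Start it with an input of $G$, encoded by the block code of~\cite{CapGac21}, on its first tape, and with a blank second tape. If $G$ writes an output symbol on cell $0$ at time $t$, then at each time after $t^{1+o(1)}$, cell $0$ of the first tape shows this output with probability $1-O(\varepsilon)$.
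\end{proposition}

This machine uses up one cell per step. Without noise, reversibility costs essentially no space~\cite{LanMcKTap00}, and $n$ cells can support a computation of exponential length. With noise, the length is at most polynomial in $n$, for any fixed number of tapes.

\begin{theorem}[Finite space]\label{thm:finite}
Consider a reversible machine with positive additive noise, running on $d$ cyclic tapes of length $n$. There is a constant $C$, independent of $n$, such that for $0<\delta<1$ and any two initial configurations with the same head positions, the distributions of the configuration at time $t$ are within total variation distance $\delta$ whenever $t\geq Cn^4\big(n+\log(1/\delta)\big)$.
\end{theorem}

\section{Transport of entropy}\label{sec:entropy}

As in~\cite{AhaBenImpNis96,Taa21}, we use the fact that noise destroys a fixed fraction of the order (that is, the missing entropy) exposed to it, while a reversible rule cannot create order. Here the tape holds an infinite amount of order, so a global count gives nothing. We instead add up what happens at one cell over the \emph{entire run}, and obtain a recursion in space. The proof has three ingredients.
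\begin{enumerate}
\item[(a)] A cell supplies at most $\log|\Sigma|$ nats of order, and order decays while it is carried. Hence the total order ever carried past a given place is bounded by a constant, however many times the head passes.
\item[(b)] Now and then, a burst of refreshes leaves an interval of uniformly random cells, which we call a \emph{firebreak}. It supplies no order, so somewhere inside it the total order carried is small.
\item[(c)] A small total is not the same as no signal. A bootstrap argument shows, however, that each chance of a firebreak reduces the influence of the left half by a constant factor.
\end{enumerate}

Throughout this section, the machine has one tape. The letters $C$ and $c$ denote positive constants that depend only on $|Q|$, $|\Sigma|$ and $\kappa$, and may change from line to line. We set $h\isdef\log|\Sigma|$, $Q_\pm\isdef\{q:v(q)=\pm1\}$ and $p\isdef|Q_+|/|Q|$. A step is a right refresh with probability $\kappa p$. In that case, the new symbol is uniform on $\Sigma$ and the new state is uniform on $Q_+$, independently of each other and of the past.

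\subsection{Wires and their crossing measures}\label{sec:wires}

A \emph{wire} is an interval of cells $\ii{a,n-1}$, on which the head follows the noisy rule, with a device attached at each end. The devices need not be reversible or noisy.

The \emph{receiver}, at position $n$, has a finite memory. When the head arrives, the receiver updates its memory, and either ends the run or puts the head on cell $n-1$ in a state from $Q_-$. It does so at random, by a fixed rule that depends on its memory and on the state of the head. The memory includes a count of the arrivals, and the run ends at the $k$-th arrival at the latest. We say that the receiver has $k$ \emph{rounds}.

The \emph{sender} is at position $a-1$. Whenever it holds the head, it \emph{emits} the head onto cell $a$, in a state drawn from a distribution on $Q_+$. This distribution may depend on the entire past of the run, including the contents of all cells and the memory of the receiver. The \emph{cost} of the sender is the expected sum, over all emissions, of the divergence of this distribution from the uniform distribution on $Q_+$. The \emph{idle} sender always uses the uniform distribution, and has cost $0$.

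We treat two cases together.
\begin{itemize}
\item[(B)] \emph{Balanced}: $p=1/2$, the sender has cost $E$, and the receiver has $k$ rounds.
\item[(D)] \emph{Drifting}: $1/2<p<1$, there is no sender, and the run ends as soon as the head leaves the wire on either side. Here we set $E\isdef0$ and $k\isdef1$.
\end{itemize}
Since $n-a$ consecutive right refreshes bring the head to the receiver, the run has finite expected length. All the quantities below are therefore finite.

In Sections~\ref{sec:wires}--\ref{sec:evolution}, the run has a \emph{standard start}. This means that the head is on a given cell $o$ of the wire in a given state, the cells of a possibly empty firebreak $B=\ii{b,o-1}$ with $a\leq b\leq o$ are independent and uniform, and the other cells and the memory have given values.

For $a\leq i\leq n$, \emph{cut} $i$ is the boundary between positions $i-1$ and $i$. Let $Z_i$ denote the current contents of $\ii{i,n-1}$ together with the memory of the receiver. For $i\geq o$, its initial value $z_i^0$ is deterministic. Let $\phi_i^+(q,z)$ be the expected number of times the head crosses cut $i$ to the right in state $q$ with $Z_i=z$, and define $\phi_i^-(q,z)$ likewise for crossings to the left. We write $\bar\phi_i^\pm$ for the marginals on $z$, and $N_i^\pm$ for the total masses. Let $\beta_i(z)$ be the probability that the run ends on the left with $Z_i=z$. Its mass $\beta$ does not depend on $i$, and is zero in case~(B).

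The value of $Z_i$ does not change while the head is to the left of cut $i$. Matching the beginning of each such period with its end, we get
\begin{equation}\label{eq:conservation}
	\bar\phi_i^++\beta_i=\bar\phi_i^-+\one_{\{i>o\}}\,\delta_{z_i^0}\;,
\end{equation}
where $\delta_z$ is the unit mass at $z$.

For a measure $\mu$ on a finite set, let $\Psi(\mu)\isdef\sum_w\mu(w)\log\mu(w)$. We will use the elementary bounds
\begin{align}
	0&\leq\Psi(\mu+\mu')-\Psi(\mu)-\Psi(\mu')\leq(|\mu|+|\mu'|)\log2\;, \label{eq:merge}\\
	0&\leq\Psi(\mu)-\Psi(\mu-\delta_w)\leq1+\log\mu(w)\qquad\text{if $\mu(w)\geq1$.} \label{eq:point}
\end{align}
Define
\[
	e_i^\pm\isdef\Psi(\phi_i^\pm)-\Psi(\bar\phi_i^\pm)+N_i^\pm\log|Q_\pm|\;,
	\qquad
	J_i\isdef\Psi(\phi_i^+)-\Psi(\phi_i^-)+\Psi(\beta_i)\;.
\]
Thus $e_i^\pm$ is the sum over $z$ of $\bar\phi_i^\pm(z)$ times the divergence of $\phi_i^\pm(\cdot,z)/\bar\phi_i^\pm(z)$ from the uniform distribution on $Q_\pm$. It is the total order carried by the head across the cut in one direction, and satisfies $0\leq e_i^\pm\leq N_i^\pm\log|Q|$. The quantity $J_i$ plays the role of a net current of order.

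For a cell $i$ of the wire, let $f_i(q,s,z)$ be the expected number of steps on $i$ that begin with state $q$ and symbol $s$ and have $Z_{i+1}=z$. Let $g_i(q,s,z)$ count in the same way the steps that end with $q$ and $s$. Letting $K$ and $U$ act on the coordinates $(q,s)$, we have $g_i=f_iK$ and $g_iU=f_iU$. The total order exposed to noise at cell $i$ is
\[
	D_i\isdef\sum f_i\log\frac{f_i}{f_iU}=\Psi(f_i)-\Psi(f_iU)\geq0\;.
\]
Finally, for $o\leq i<n$, let $W_i\isdef\sum_{q,s}f_i(q,s,z^0_{i+1})$. This is the expected number of steps on $i$ during which everything to the right of $i$ has its initial value.

\subsection{Effect of a single cell on entropy}

\begin{lemma}[Effect of the noise]\label{lem:noise}
For every cell $i$ of the wire,
\begin{enumerate}
\item[(i)] $\Psi(f_i)-\Psi(g_i)\geq\kappa D_i$;
\item[(ii)] $e_i^-\leq D_i$ and $e_{i+1}^+\leq D_i$;
\item[(iii)] for every set $A$ of triples $(q,s,z)$, both $\sqrt{f_i(A)}$ and $\sqrt{g_i(A)}$ are within $\sqrt{D_i}$ of $\sqrt{(f_iU)(A)}$.
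\end{enumerate}
\end{lemma}
\begin{proof}
Let $D_i'\isdef\Psi(g_i)-\Psi(f_iU)$ be the divergence of $g_i$ from $f_iU$. The measure $f_iU$ is fixed by $K'$. Hence~\eqref{eq:decomp}, convexity and the data processing inequality give $D_i'\leq(1-\kappa)D_i$, which is~(i).

The restriction of $g_i$ to $q\in Q_-$ is $\phi_i^-$, and its restriction to $q\in Q_+$, summed over $s$, is $\phi_{i+1}^+$. By the chain rule, $D_i'$ bounds the conditional divergence of $q$ given $(v(q),s,z)$, which is at least $e_i^-$. It also bounds the conditional divergence of $q$ given $(v(q),z)$, which is at least $e_{i+1}^+$. This proves~(ii).

For measures $\mu$ and $\nu$ of equal mass,
$\big(\sqrt{\mu(A)}-\sqrt{\nu(A)}\big)^2\leq\sum(\sqrt\mu-\sqrt\nu)^2\leq\sum\mu\log(\mu/\nu)$. This gives~(iii).
\end{proof}

\begin{lemma}[Entropy balance]\label{lem:balance}
For every cell $i$ of the wire,
\[
	\kappa D_i\leq J_i-J_{i+1}+h\,\one_{\{i\notin B\}}+(1+\log W_o)\,\one_{\{i=o\}}\;.
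\]
\end{lemma}
\begin{proof}
For a measure $\mu$ on pairs $(s,w)$ with $s\in\Sigma$, let $S(\mu)\isdef\Psi(\mu')-\Psi(\mu)$, where $\mu'$ is the marginal on $w$. This is $|\mu|$ times the conditional entropy of $s$ given $w$. It lies between $0$ and $h|\mu|$, and does not decrease when $w$ is passed through a stochastic kernel. Below, $s$ is always the symbol on cell $i$.

Let $\tilde\phi^\pm$ be the crossing measures of cut $i+1$ in which this symbol is recorded as well, so that $\Psi(\tilde\phi^\pm)=\Psi(\phi^\pm_{i+1})-S(\tilde\phi^\pm)$. We have $g_i=\phi_i^-+\tilde\phi^+$. Likewise, $f_i=\phi_i^++\tilde\phi^-$, except that $f_o$ has an additional unit mass for the first step. In each of these two sums the terms have disjoint supports, since one lives on $Q_+$ and the other on $Q_-$. Using~\eqref{eq:point} for the additional mass, we obtain
\begin{multline}\label{eq:balance}
	\Psi(f_i)-\Psi(g_i)\leq J_i-J_{i+1}+\big[\Psi(\beta_{i+1})-\Psi(\beta_i)\big]\\
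	+\big[S(\tilde\phi^+)-S(\tilde\phi^-)\big]+(1+\log W_o)\one_{\{i=o\}}\;.
\end{multline}
The first bracket is $S(\beta_i)\leq\beta h$.

For the second bracket, consider the excursions of the head to the right of cut $i+1$. An excursion begins with a crossing to the right, or at time $0$ if $o>i$. It ends with a crossing to the left, or when the receiver ends the run. The symbol $s$ is neither read nor changed during an excursion. So the way it ends is obtained from the position, the state and the value of $Z_{i+1}$ at its beginning through a kernel that does not involve $s$. Therefore, $S$ of the measure counting the beginnings is at most $S$ of the measure counting the ends.

We label the two kinds of beginning, and the two kinds of end, so that $S$ is additive over them. If $i\in B$, the beginning at time $0$ contributes $h$, because $s$ is then uniform and independent of the rest. The end of the run has mass $1-\beta$, and contributes at most $(1-\beta)h$. Hence,
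\[
	S(\tilde\phi^+)+h\one_{\{i\in B\}}\leq S(\tilde\phi^-)+(1-\beta)h\;.
\]
Inserting both bounds into~\eqref{eq:balance} and using Lemma~\ref{lem:noise}(i) proves the claim.
\end{proof}

\subsection{Evolution of entropy along the tape}\label{sec:evolution}

To close the recursion, we bound the current through a cut by the order exposed to noise near that cut. This is in the spirit of the free energy method of Holley and Stroock~\cite{HolStr77}. Set
\[
	\hat D_i\isdef1+\sum_{j=i}^{n-1}2^{-(j-i)/2}D_j\;.
\]

\begin{lemma}[Size of the current]\label{lem:current}
In both cases~(B) and~(D),
\begin{enumerate}
\item[(i)] $W_i\leq C\hat D_i$ for $o\leq i<n$;
\item[(ii)] $|J_i|\leq C\hat D_{i-1}$ for $a<i<n$, while $J_a\leq C+E$ and $-J_n\leq Ck$.
\end{enumerate}
In case~(D), we also have
\begin{enumerate}
\item[(iii)] $\beta\leq CD_i$ for $a\leq i<o$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $o<i\leq n$, let $V_i\isdef\bar\phi_i^+(z_i^0)$, and note that $V_i\leq W_{i-1}$. For $o\leq i<n$, the number $V_{i+1}$ is the mass that $g_i$ gives to $Q_+\times\Sigma\times\{z^0_{i+1}\}$, and $f_iU$ gives this set mass $pW_i$. If $i+1<n$, then $V_{i+1}$ is also the mass that $f_{i+1}$ gives to the triples with $q\in Q_+$ and $(s,z)=z^0_{i+1}$, and $f_{i+1}U$ gives these mass $pW_{i+1}/|\Sigma|$. Applying Lemma~\ref{lem:noise}(iii) twice, we get
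\[
	\sqrt{pW_i}\leq\sqrt{pW_{i+1}/2}+\sqrt{D_i}+\sqrt{D_{i+1}}\qquad(o\leq i<n-1)\;.
\]
The receiver counts the arrivals, so $V_n\leq1$ and $\sqrt{pW_{n-1}}\leq1+\sqrt{D_{n-1}}$. Iterating gives $\sqrt{W_i}\leq C+C\sum_{j\geq i}2^{-(j-i)/2}\sqrt{D_j}$, and~(i) follows by the Cauchy--Schwarz inequality.

\emph{Case~(B).} We have $|Q_+|=|Q_-|$ and $\beta_i=0$. By~\eqref{eq:conservation},
\[
	J_i=e_i^+-e_i^-+\one_{\{i>o\}}\big[\Psi(\bar\phi_i^+)-\Psi(\bar\phi_i^+-\delta_{z_i^0})-\log|Q_+|\big]\;.
\]
By~\eqref{eq:point}, the bracket lies between $-\log|Q|$ and $1+\log V_i\leq V_i\leq W_{i-1}$. The bound on $|J_i|$ now follows from~(i) and Lemma~\ref{lem:noise}(ii). At the left end, $J_a\leq e_a^+$. The distribution $\phi_a^+(\cdot,z)/\bar\phi_a^+(z)$ is the average of the distributions used by the sender when $Z_a=z$, so $e_a^+\leq E$ by convexity. At the right end, $-J_n\leq e_n^-+\log|Q|\leq(k+1)\log|Q|$.

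\emph{Case~(D).} By~\eqref{eq:conservation} and~\eqref{eq:merge}, the numbers $\Psi(\bar\phi_i^+)+\Psi(\beta_i)$ and $\Psi(\bar\phi_i^-)$ differ by at most $(N_i^-+1)\log2$. Moreover, $|\Psi(\phi_i^\pm)-\Psi(\bar\phi_i^\pm)|\leq N_i^\pm\log|Q|$ and $N_i^+\leq N_i^-+1$. Hence $|J_i|\leq C(1+N_i^-)$. This settles the two ends, where $N_a^-\leq1$ and $N_n^-=0$.

Let $M_i\isdef|f_i|$ be the expected number of steps on cell $i$, and write $f_i(Q_\pm)$ and $g_i(Q_\pm)$ for the masses of the triples with $q\in Q_\pm$. By~\eqref{eq:conservation}, $g_i(Q_+)=N_{i+1}^+\leq f_i(Q_-)+\one_{\{i\geq o\}}$. So one of $f_i(Q_+)$ and $g_i(Q_+)$ is at most $(M_i+\one_{\{i\geq o\}})/2$. On the other hand, $(f_iU)(Q_+)=pM_i$. Lemma~\ref{lem:noise}(iii) gives
\[
	\big(\sqrt p-\sqrt{1/2}\,\big)\sqrt{M_i}\leq\sqrt{D_i}+\one_{\{i\geq o\}}\;.
\]
Since $N_i^-\leq M_i$, we obtain~(ii). Since a run that ends on the left visits every cell $i<o$, we have $\beta\leq M_i$ for these cells, and we obtain~(iii).
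\end{proof}

\begin{proposition}[Bounded total order]\label{prop:order}
There is a constant $\rho\in(0,1)$, depending only on $|Q|$, $|\Sigma|$ and $\kappa$, such that in both cases~(B) and~(D), for every standard start,
\[
	D_j\leq C\Lambda_j\quad(a\leq j<n)\qquad\text{and}\qquad\sum_{i\in B}D_i\leq C(\Lambda_b+\Lambda_o)\;,
\]
where $\Lambda_j\isdef1+\rho^{j-a}E+\rho^{n-j}k$.
\end{proposition}
\begin{proof}
Let $2^{-1/4}\leq\rho<1$ and $\theta\isdef\rho^{-1}-1$. Fix $j$, and set $w_i\isdef\rho^{|i-j|}$ and $H\isdef\sum_iw_iD_i$. We have $|w_i-w_{i-1}|\leq\theta w_{i-1}$. Since $w_i\leq2^{(l-i)/4}w_l$ for $i\leq l$, we also have $\sum_iw_i\hat D_i\leq\sum_iw_i+7H$.

Multiply the inequality of Lemma~\ref{lem:balance} by $w_i$ and sum by parts. With $1+\log W_o\leq\log(1/\theta)+\theta W_o$ and Lemma~\ref{lem:current}, this gives
\begin{align*}
	\kappa H&\leq w_aJ_a-w_{n-1}J_n+\theta\sum_{a<i<n}w_{i-1}|J_i|+h\sum_iw_i+\log(1/\theta)+\theta w_oW_o\\
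	&\leq w_aE+Ckw_{n-1}+C\theta H+C'\;,
\end{align*}
where $C'$ depends on $\rho$ but $C$ does not. Fix $\rho$ so that $C\theta\leq\kappa/2$. Since $H$ is finite, we get $D_j\leq H\leq C\Lambda_j$.

As $\Lambda_l\leq2^{|l-i|/4}\Lambda_i$, Lemma~\ref{lem:current}(ii) now yields $|J_i|\leq C\Lambda_i$ for $a<i<n$, and $J_a\leq C\Lambda_a$. Summing Lemma~\ref{lem:balance} over a non-empty $B$ gives $\kappa\sum_{i\in B}D_i\leq J_b-J_o\leq C(\Lambda_b+\Lambda_o)$.
\end{proof}

The second bound does not grow with the length of the firebreak. Inside a long firebreak, most of the $D_i$ are therefore small.

\subsection{Machines with drift}

When $p\neq1/2$, firebreaks stop the head itself from travelling against the drift. In this subsection, the machine runs on the infinite tape.

\begin{lemma}[Backtracking]\label{lem:back}
Suppose that $p>1/2$. From any configuration, the probability that the head ever gets $r$ cells to the left of its initial position is at most $C\ee^{-cr}$.
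\end{lemma}
\begin{proof}
This is trivial if $p=1$. Otherwise, let the head be on cell $o$. With probability $\eta\isdef(\kappa^2p(1-p))^\ell$, the run begins with $\ell$ left refreshes followed by $\ell$ right refreshes. Condition on this event, and on the resulting state and symbol on cell $o$. For any $n>o$, we then have a standard start on the wire $\ii{o-\ell,n-1}$ with $B=\ii{o-\ell,o-1}$. By Lemma~\ref{lem:current}(iii) and Proposition~\ref{prop:order}, the probability $\beta$ of leaving this wire on the left satisfies $\ell\beta\leq C$.

Fix $\ell\geq2C$ and let $n\to\infty$. It follows that, from any configuration, the head ever gets $\ell+1$ cells to the left with probability at most $1-\eta/2$. The strong Markov property completes the proof.
\end{proof}

The next argument is the usual coupling for chains with summable memory~\cite{BreFerGal99}.

\begin{proposition}[Forgetting with drift]\label{prop:drift}
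Suppose that $p\neq1/2$. Two runs from configurations with the same right half can be coupled so that their entire records $R_L$ are equal with probability at least $1-C\ee^{-cL}$.
\end{proposition}
\begin{proof}
The runs can be made identical until the head is first on a negative cell, so we may assume that both heads start on negative cells. If $p<1/2$, the mirror image of Lemma~\ref{lem:back} shows that both records are empty with the required probability.

Let $p>1/2$. Almost surely, each head is bounded on the left and leaves every finite interval, so it visits every cell $j\geq0$. \emph{Stage} $j$ lasts from the first visit to $j$ until the first visit to $j+1$. In each stage, we give the two machines the same fresh sequence of random choices. Set $r_0\isdef0$. Call stage $j$ \emph{good} if either $r_j=0$ and its first step is a right refresh, or $r_j>0$ and the heads do not visit cell $j-r_j-1$ during the stage. Set $r_{j+1}\isdef r_j+1$ after a good stage, and $r_{j+1}\isdef0$ after a bad one. By induction, whenever $r_j>0$, the machines begin stage $j$ in the same state and agree on all cells $i\geq j-r_j$.

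Given the past, stage $j$ is bad with probability at most $\min\{1-\kappa p,C\ee^{-cr_j}\}$. Starting from a stage with $r_j=0$, let $T$ be the number of stages up to and including the next bad one. Given the past, $\PP(T<\infty)\leq1-c$ and $\PP(T=r+1)\leq C\ee^{-cr}$. Hence there are constants $c'>0$ and $\vartheta<1$ with $\EE[\ee^{c'T};T<\infty]\leq\vartheta$. The expected sum of $\ee^{c'(j+1)}$ over all bad stages $j$ is then at most $\vartheta/(1-\vartheta)$. So, with probability at least $1-C\ee^{-c'L}$, all stages $j\geq L-1$ are good. In that case the two machines make the same steps from their first visits to $L$ onwards.
\end{proof}

\subsection{A bootstrap argument for balanced machines}

Now let $p=1/2$. We no longer have a bound on the number of crossings of a firebreak, and must bound their combined effect.

Fix $1\leq L\leq n$, a receiver at $n$ with $k$ rounds, and a function $u$ of the final value of $Z_L$ with values in $[0,1]$. A \emph{situation} of a wire consists of its contents, the memory of the receiver, and either the cell and state of the head or the fact that the sender holds the head. A situation of $\ii{a,n-1}$ \emph{induces} a situation of $\ii{i,n-1}$ for $a<i<n$, in which a head to the left of cut $i$ counts as held by the sender.

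Everything to the left of a cut can be replaced by a sender. This is an instance of the reduction to Markov strategies in stochastic control~\cite{DerStr66}.

\begin{lemma}[Shortening a wire]\label{lem:shorten}
Consider a run on $\ii{a,n-1}$ with a standard start, and let $a<i<n$. There is a sender for $\ii{i,n-1}$ which, from the induced (possibly random) situation, has cost $e_i^+$ and produces the same distribution of the final value of $Z_i$.
\end{lemma}
\begin{proof}
When $Z_i=z$, let the new sender use the distribution $\alpha(\cdot\mid z)\isdef\phi_i^+(\cdot,z)/\bar\phi_i^+(z)$, or the uniform one if the denominator is zero. Let $\nu(z)$ be the probability that the head is at some time to the left of cut $i$, and that $Z_i=z$ at the first such time. Let $T(z,z')$ be the probability that an excursion to the right of the cut, begun with $Z_i=z$ and a state drawn from $\alpha(\cdot\mid z)$, returns with $Z_i=z'$. In both the old and the new system, $\bar\phi_i^+=\nu+\bar\phi_i^+T$. The new run ends almost surely from every situation, so $T^j\to0$ and this equation has only one solution. Hence $\phi_i^+$ is the same in both systems. Together with the induced situation, it determines the distribution of the final value of $Z_i$. The cost is $e_i^+$ by the definition of $e_i^+$.
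\end{proof}

Let $\gamma\in(0,1]$ be a constant to be chosen. For $a<L$, let $\Gamma_a$ be the least number such that
\begin{equation}\label{eq:gamma}
	|\EE_\alpha u-\EE_{\alpha'}u|\leq\Gamma_a\big(1+\gamma(E+E')\big)
\end{equation}
for every initial situation of $\ii{a,n-1}$ and every two senders $\alpha$ and $\alpha'$, where $E$ and $E'$ are their costs from that situation. Clearly $\Gamma_a\leq1$. By averaging, \eqref{eq:gamma} also holds for a random initial situation. Weighting by the cost in this way is modelled on the proof of Harris' theorem by Hairer and Mattingly~\cite{HaiMat11}.

A cheap sender achieves only a fraction of $\Gamma_a$, because another sender could exaggerate its behaviour. We write $\EE_*$ and $\PP_*$ for the run with the idle sender.

\begin{lemma}[Cheap senders]\label{lem:cheap}
There is a constant $C_1$, depending only on $|Q|$, such that for every (possibly random) initial situation of $\ii{a,n-1}$ and every sender $\alpha$ with cost $E$,
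\[
	|\EE_\alpha u-\EE_*u|\leq\Gamma_a\big(\tfrac18+C_1E\big)\;.
\]
\end{lemma}
\begin{proof}
Let $q_j$ be the $j$-th emitted state and $\alpha_j$ the distribution that $\alpha$ prescribes for it. Set $\lambda_0\isdef1$, $\lambda_j(q)\isdef\lambda_{j-1}|Q_+|\alpha_j(q)$ and $\lambda_j\isdef\lambda_j(q_j)$. We keep $\lambda_j$ constant after the run has ended. For any sender, the final value $\lambda_\infty$ is the density of the run with respect to $\PP_*$, and the cost is the expected value of $\log\lambda_\infty$.

Let $s\isdef1/16$. Let $\sigma$ be the first $j$ for which a $j$-th emission takes place and $|\lambda_j(q)-1|>s$ for some $q\in Q_+$, with $\sigma\isdef\infty$ if there is none. Whether $\sigma=j$ is known before the $j$-th emission. Let $\alpha^\circ$ follow $\alpha$ before emission $\sigma$ and be idle from then on. Its density is $\lambda_{\sigma-1}\in[1-s,1+s]$.

For $j<\sigma$, the numbers $\tilde\lambda_j(q)\isdef1+(\lambda_j(q)-1)/s$ lie in $[0,2]$, and their average over $q$ is $\tilde\lambda_{j-1}\isdef1+(\lambda_{j-1}-1)/s$. Let $\tilde\alpha$ emit $q$ with probability proportional to $\tilde\lambda_j(q)$ for $j<\sigma$ (arbitrarily if these all vanish), and be idle from then on. Its density is $1+(\lambda_{\sigma-1}-1)/s\leq2$, so its cost is at most $\log2$. By~\eqref{eq:gamma},
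\[
	|\EE_{\alpha^\circ}u-\EE_*u|=s\,|\EE_{\tilde\alpha}u-\EE_*u|\leq2s\,\Gamma_a=\Gamma_a/8\;.
\]
The senders $\alpha$ and $\alpha^\circ$ agree until emission $\sigma$. Applying~\eqref{eq:gamma} conditionally on the past just before that emission gives
\[
	|\EE_\alpha u-\EE_{\alpha^\circ}u|\leq\Gamma_a\big(\PP_\alpha(\sigma<\infty)+E\big)\;.
\]

It remains to bound $\PP_\alpha(\sigma<\infty)$, which is at most $2\PP_*(\sigma<\infty)$. The function $\psi(\lambda)\isdef\lambda\log\lambda-\lambda+1$ is non-negative, and is at least $s^2/3$ when $|\lambda-1|\geq s$. The sender that follows $\alpha$ up to and including emission $\sigma$, and is then idle, has cost $\EE_*\psi(\lambda_\sigma)\leq E$. Given $\sigma<\infty$, the idle sender produces $|\lambda_\sigma-1|>s$ with probability at least $1/|Q|$. Therefore, $\PP_*(\sigma<\infty)\leq3|Q|E/s^2$, and we can take $C_1\isdef1+6|Q|/s^2$.
\end{proof}

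Set $L'\isdef L-1-\log k/\log(1/\rho)$, so that $\rho^{n-j}k\leq1$ for all $j\leq L'$.

\begin{lemma}[Bootstrap lemma]\label{lem:boot}
There are constants $\gamma,\eta\in(0,1]$ and $\ell'\geq1$, depending only on $|Q|$, $|\Sigma|$ and $\kappa$, such that
\[
	\Gamma_a\leq(1-\eta/4)\max_{a<i\leq a+\ell'}\Gamma_i\qquad\text{whenever $a+\ell'\leq L'$.}
\]
\end{lemma}
\begin{proof}
We will choose integers $r\geq1$ and $\ell\geq2$, and set $\ell'\isdef r+\ell$. Let $b\isdef a+r$ and $I\isdef\ii{b+2,b+\ell}$, and let $\Gamma$ be the maximum in the statement. Take two senders $\alpha$ and $\alpha'$ with costs $E$ and $E'$ from a common situation. The two runs can be made identical until the sender first holds the head. By conditioning on that part, we may assume that it holds the head initially.

\emph{An attempt at a firebreak.} Run the two systems independently until each head is first on cell $b$. The cells $i\geq b$ and the receiver are still untouched. From then on, use the same random choices in both systems. Stop after $\ell$ consecutive right refreshes (\emph{success}), or just after the first step that is not a right refresh (\emph{failure}). Success has probability $\eta\isdef(\kappa/2)^\ell$.

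If the first step fails, both heads are on cells $b\pm1$. Otherwise, the states agree after the first step, and the remaining steps of the attempt are the same in both systems. In either case, for every $i\in I$, the two systems now induce the same situation of $\ii{i,n-1}$.

Condition on all that has happened so far, except, in case of success, on the symbols just written on $B\isdef\ii{b,b+\ell-1}$. Each system then continues from a standard start, with firebreak $B$ after a success and with an empty firebreak after a failure. Let $\tilde E$ be the sum of the two conditional costs of the remaining emissions, so that $\EE\tilde E\leq E+E'$. Let $\Delta$ be the difference between the two conditional expectations of $u$. For $i\in I$, let $e_i$ be the sum of the two values of $e_i^+$ in the continued runs. By Lemma~\ref{lem:noise}(ii) and Proposition~\ref{prop:order}, there is a constant $C_2\geq1$, independent of $r$, $\ell$ and $\gamma$, such that
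\[
	\max_{i\in I}e_i\leq C_2(1+\rho^r\tilde E)\ \text{ after a failure},\qquad
	\sum_{i\in I}e_i\leq C_2(1+\rho^r\tilde E)\ \text{ after a success.}
\]

\emph{Comparing the two runs.} After a failure, shorten both wires at any $i\in I$ by Lemma~\ref{lem:shorten}, and apply~\eqref{eq:gamma}. This gives
\[
	|\Delta|\leq\Gamma\big(1+\gamma C_2(1+\rho^r\tilde E)\big)\;.
\]
After a success, shorten both wires at a cut $i\in I$ with the least $e_i$, and compare each new sender with the idle one by Lemma~\ref{lem:cheap}. If we fix $\ell\geq1+4C_1C_2$, this gives
\[
	|\Delta|\leq\Gamma\Big(\frac14+\frac{C_1C_2}{\ell-1}(1+\rho^r\tilde E)\Big)\leq\Gamma\Big(\frac12+\frac14\rho^r\tilde E\Big)\;.
\]
Taking expectations, we find
\[
	|\EE_\alpha u-\EE_{\alpha'}u|\leq\Gamma\Big(1-\frac\eta2+\gamma C_2+\big(\gamma C_2+\tfrac14\big)\rho^r(E+E')\Big)\;.
\]
Now set $\gamma\isdef\eta/(4C_2)$, and then choose $r$ with $\rho^r\leq\gamma$. Since $\gamma C_2+1/4\leq1-\eta/4$, the right-hand side is at most $(1-\eta/4)\,\Gamma\,\big(1+\gamma(E+E')\big)$.
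\end{proof}

\begin{proposition}[Forgetting without drift]\label{prop:balanced}
Suppose that $p=1/2$ and $a<0<L\leq n$. Consider the wire $\ii{a,n-1}$ with the idle sender and a receiver with $k$ rounds. If two deterministic standard starts induce the same situation of $\ii{0,n-1}$, then the distributions of the final value of $Z_L$ are within total variation distance $Ck\ee^{-cL}$.
\end{proposition}
\begin{proof}
We take $c\leq\log(1/\rho)$. If $L'<0$, then $k\ee^{-cL}\geq\rho$ and there is nothing to prove. Otherwise, iterating Lemma~\ref{lem:boot} gives, for every $u$,
\[
	\Gamma_0\leq(1-\eta/4)^{\lfloor L'/\ell'\rfloor}\leq C\ee^{-cL'}\leq Ck\ee^{-cL}\;.
\]
Shorten both wires at cut $0$. By Proposition~\ref{prop:order}, each new sender has cost $e_0^+\leq D_{-1}\leq C$. The claim follows from~\eqref{eq:gamma}.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
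If $p\neq1/2$, both parts follow from Proposition~\ref{prop:drift}. Indeed, in~(a) the delivery is a function of the record. In~(b), we let $R^*$ be the record of one fixed configuration with right half $\omega$, truncated to at most $t$ entries. We may therefore assume that $p=1/2$.

(a) Choose $a$ to the left of both heads. Use the wire $\ii{a,n-1}$ with the idle sender and a receiver that stores the state of the head and ends the run. By Proposition~\ref{prop:balanced} with $k=1$, the claimed inequality holds for the wire. The wire reproduces the run of the machine until the head first leaves it. So the inequality holds for the machine if we add to both events the requirement that the head reaches $n$ before $a-1$. Now let $a\to-\infty$.

(b) If the head starts to the left of $-t$, then $R_L^t$ is empty. For the other configurations, use the wire $\ii{-2t,L-1}$ with the idle sender. Let the receiver simulate the machine on the cells $i\geq L$, starting from their contents in $\omega$. It keeps the list of its steps in memory, and ends the run when the list has $t$ entries. This receiver has $t$ rounds. If the head starts on a cell $i\geq L$, the receiver takes an initial turn that depends only on $\omega$, and we condition on the outcome of that turn.

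The first $t$ steps of the machine are reproduced exactly, so $R_L^t$ is a prefix of the final list. Let $R^*$ be the final list for one fixed such configuration with right half $\omega$. By Proposition~\ref{prop:balanced}, the final list for any other one can be coupled to equal $R^*$ with probability at least $1-Ct\ee^{-cL}$.
\end{proof}

\section{Reliable computation}\label{sec:computation}

\subsection{Machines with one tape}

We combine Theorem~\ref{thm:main}(b) with crossing sequences~\cite{Hen65} and the standard bound on the inner product of independent sources~\cite{ChoGol88}.

\begin{proof}[Proof of Corollary~\ref{cor:ip}]
Let $X$ and $Y$ be the random inputs. The \emph{transcript} $\Pi$ consists of the sequence of states in which the head crosses cut $0$ in the first $t$ steps, the number of these $t$ steps made on negative cells, and the answer.

A run with a given transcript $\pi$ is determined by its steps on the left and its steps on the right. Any left part compatible with $\pi$ can be combined with any right part compatible with $\pi$. The probability of a run is a product over its steps. Hence $\PP(\pi\mid x,y)$ is a function of $(\pi,x)$ times a function of $(\pi,y)$, and $X$ and $Y$ are independent given $\Pi$.

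Fix $y$, and apply Theorem~\ref{thm:main}(b), translated so that the right half begins at $-L$ and the record at $0$. We obtain a list $R_y^*$ that serves for all $x$, with failure probability at most $\delta\isdef Ct\ee^{-cL}$. The record determines the crossing sequence, except possibly for one last crossing to the right. So at most $2(|Q|+1)(t+1)^2$ transcripts are compatible with some prefix of a given list. Let $\nu_y(\pi)$ be the probability that $\pi$ is compatible with some prefix of $R_y^*$. Then $|\nu_y|\leq Ct^2$, and $\sum_\pi\big(\PP(\pi\mid x,y)-\nu_y(\pi)\big)^+\leq\delta$ for every $x$.

It follows that the random triple $(\pi,x,y)=(\Pi,X,Y)$ satisfies $\PP(\pi\mid x,y)\leq2\nu_y(\pi)$ except with probability $2\delta$. By Markov's inequality, it satisfies $2\nu_y(\pi)\leq2^{m/3}\PP(\pi\mid y)$ except with probability $Ct^22^{-m/3}$. When both hold,
\[
	\PP(x\mid\pi)=\PP(x\mid\pi,y)=2^{-m}\,\frac{\PP(\pi\mid x,y)}{\PP(\pi\mid y)}\leq2^{-2m/3}\;.
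\]
The mirror image of this argument gives the same bound for $\PP(y\mid\pi)$.

Given $\pi$, let $\mu$ and $\mu'$ be the conditional distributions of $X$ and $Y$, with all entries larger than $2^{-2m/3}$ replaced by zero. Their Euclidean norms are at most $2^{-m/3}$, and the matrix $\big((-1)^{x\cdot y}\big)_{x,y}$ has operator norm $2^{m/2}$. Thus $\big|\sum_{x,y}\mu(x)\mu'(y)(-1)^{x\cdot y}\big|\leq2^{-m/6}$. The answer is determined by $\pi$, so it is correct with probability at most $1/2+2^{-m/6}+4\delta+Ct^22^{-m/3}$.
\end{proof}

For comparison, we recall the theorem of \c{C}apuni and G\'acs~\cite[Theorem~1]{CapGac21}. A \emph{fault} is a step in which the new state, the written symbol or the move differs from the prescribed one. Faults are \emph{$\varepsilon$-bounded} if any $j$ given steps are all faulty with probability at most $\varepsilon^j$.
\begin{quote}
For every one-tape Turing machine $G$, there are a one-tape machine $M$ and, for each input length, a block code with polylogarithmic block size, such that the following holds for small enough $\varepsilon$. Let $M$ run on the encoded input with $\varepsilon$-bounded faults. If $G$ writes an output symbol on cell $0$ at time $t$, then at each time after $t(\log t)^{O(\log\log t)}$, the output field of cell $0$ of $M$ holds this symbol with probability $1-O(\varepsilon)$.
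\end{quote}
Let $G$ compute the inner product of $x$ and $y$ from the input $x0^my$ in $O(m^2)$ steps. Then $M$ does so reliably in $m^{2+o(1)}$ steps. Up to a translation, the encoded inputs satisfy the hypothesis of Corollary~\ref{cor:ip} with $L=\Omega(m)$. A reversible one-tape machine with any fixed positive additive noise therefore needs $\ee^{\Omega(m)}$ steps to be correct with probability $2/3$. In particular, $M$ cannot be chosen reversible.

\subsection{Machines with two tapes}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Let $M$ be the machine of \c{C}apuni and G\'acs for $G$, with states $Q$, alphabet $\Sigma$, rule $F$ and directions $v$. Add a second tape with alphabet $(Q\times\Sigma)\cup\{\#\}$, where $\#$ is the blank. As in~\cite{Ben73}, the map
\[
	(q,s,\#)\mapsto\big(F(q,s),(q,s)\big)
\]
is injective, and we extend it to a bijection. In state $q$, the first head moves by $v(q)$ and the second head moves to the right.

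The second head moves to the right in \emph{every} state, so no error can turn it back, and it reads $\#$ in every step. Hence the state and the first tape follow the rule of $M$ whenever the noise element is zero. They form a run of $M$ with $\varepsilon$-bounded faults, to which the theorem above applies.
\end{proof}

\subsection{Machines with finite space}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $P$ be the transition matrix on configurations, and let $P_0$ be that of the machine in which every step is a refresh. Both are doubly stochastic, and hence do not increase the Euclidean norm $\|\cdot\|$ of signed measures. Let $H$ be the subgroup of $(\ZZ/n\ZZ)^d$ generated by the differences $v(q)-v(q')$. Call a signed measure \emph{centred} if, for each coset of $H$, it gives mass zero to the configurations whose head positions lie in that coset. Each step shifts the coset by a fixed amount, so $P$ preserves centred measures.

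We first show that $\|\mu P_0^T\|\leq\|\mu\|/4$ for all centred $\mu$, with $T=O(n^2)$. Under $P_0$, the states $q_1,\ldots,q_T$ are independent and uniform. Given these, $P_0^T$ randomizes the scanned cells, translates the heads and sets the state to $q_T$. This operation has norm at most $\sqrt{|Q|}$. Define $P_1$ in the same way as $P_0^T$, but randomizing all cells. The two operations differ only if some head fails to scan its whole tape. Each head performs a (possibly biased) nearest-neighbour walk, so $\|P_0^T-P_1\|\leq1/8$ if $T$ is a large multiple of $n^2$.

The operator $P_1$ averages over the state and the tapes, performs $T-1$ steps of a random walk on $(\ZZ/n\ZZ)^d$, and then moves the heads according to the state. The walk has eigenvalue $|Q|^{-1}\sum_q\chi(v(q))$ on a character $\chi$. Characters that are trivial on $H$ do not occur in a centred measure. For any other character, two of the values $\chi(v(q))$ are distinct $n$-th roots of unity, so the eigenvalue has modulus at most $1-c/n^2$. Thus $\|\mu P_1\|\leq\|\mu\|/8$ if $T$ is a large multiple of $n^2$, which proves our claim.

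Next, let $\mu_j\isdef\mu P^j$ and $\epsilon_j\isdef\|\mu_j-\mu_jU\|$, where $U$ acts on the state and the scanned symbols. The measure $\mu_jK$ is the orthogonal sum of $\mu_jU$ and $(\mu_j-\mu_jU)K$. By~\eqref{eq:decomp}, the latter has norm at most $(1-\kappa)\epsilon_j$. Since the move is a permutation of the configurations,
\[
	\|\mu_j\|^2-\|\mu_{j+1}\|^2\geq\kappa\epsilon_j^2\qquad\text{and}\qquad\|\mu_{j+1}-\mu_jP_0\|\leq\epsilon_j\;.
\]
By telescoping and the Cauchy--Schwarz inequality,
\[
	\|\mu_T-\mu P_0^T\|^2\leq\Big(\sum_{j<T}\epsilon_j\Big)^2\leq\frac T\kappa\big(\|\mu\|^2-\|\mu_T\|^2\big)\;.
\]
For centred $\mu$, either $\|\mu_T\|\leq\|\mu\|/2$ or the left-hand side is at least $\|\mu\|^2/16$. In both cases, $\|\mu_T\|^2\leq\big(1-\kappa/(16T)\big)\|\mu\|^2$.

The difference between the unit masses at the two initial configurations is centred, and there are $\ee^{O(n)}$ configurations. So the total variation distance is at most $\delta$ after $O\big(T^2(n+\log(1/\delta))\big)$ steps.
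\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph*{Which assumptions matter?}
The proof of Theorem~\ref{thm:main} never uses that the same matrix $K$ acts at every cell. The theorem therefore remains true if the configuration includes a noiseless read-only track that selects the bijection $F$. On the other hand, noise on the state is essential, since a noiseless state can hold a bit for ever. We also use that the noise can randomize the scanned symbol, and that it is doubly stochastic. We prove nothing about noise that favours some symbols over others.

\paragraph*{How sharp are the bounds?}
We do not know whether the factor $t$ in Theorem~\ref{thm:main}(b) is needed when $p=1/2$. Proposition~\ref{prop:drift} shows that it is not needed otherwise. Our constant $c$ is very small when the noise is weak, because long firebreaks are rare, and it would be interesting to know how far a bit can be carried at a given noise level. We have not tried to optimize the exponent in Theorem~\ref{thm:finite}.

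\paragraph*{Is one head enough in the plane?}
On a line, the head cannot avoid a firebreak. On a two-dimensional tape, it can go around one, and it can move its whole computation sideways into fresh cells. This suggests that a reversible machine with a single noisy head might be universal in the plane. Such a machine would combine reversibility and reliability without any faultless long-distance connection. It would have to find its way back after arbitrarily long bursts of errors, and we leave its existence open.

\end{document}
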